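# SMOOTHED ITERATION BOUNDS FOR ROBUST ALGORITHMS IN CHANCE-CONSTRAINED COMBINATORIAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klopfenstein's fast algorithms treat a chance-constrained 0–1 program by solving a sequence of increasingly protected robust problems. This sequence can be exponentially long, but it is short in practice. We study its length for $n$ variables and $m$ independently drawn rows. All nominal coefficients are assumed independent, with unimodal densities on $[-1,1]$ bounded by $\phi$, and ties are broken by a fixed rule. The expected number of iterations is then at most $n^2\phi\,2^{O(\sqrt{\log(mn\phi)})}$, whereas published counts of Pareto optima give $O(n^{2m}\phi^m)$ for fixed $m$. A lower bound $\Omega(n^2\phi\,2^{\sqrt{\log_2 m}})$ holds in the same model for small steps, $8\le\phi\le2^{n/8}$ and $m\le2^n$. The proof also bounds the length of monotone chains of Pareto optima independently of the number of objectives.

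**Keywords.** Chance constraints, robust optimization, smoothed analysis, Pareto optima.

**Mathematics Subject Classification.** 90C10, 90C15, 90C29.

## 1. Introduction

A chance constraint [6] requires a solution to be feasible with a prescribed probability. Since such constraints are hard to handle with binary variables, a common approach is to solve a robust problem, for instance that of [3], and to strengthen it until its solution is reliable enough. This was done for the knapsack problem in [11]. Related methods for normal weights appear in [8,9], and approximation schemes for several classes of distributions in [7].

For general 0–1 programs, Klopfenstein [10] proposed a *fast algorithm* and an *alternative fast algorithm*. Each iteration removes the slack of the current solution in every row not yet fully protected, and then tightens one row slightly more. The iteration bound of [10] is pseudo-polynomial, and the author observes that actual runs are much shorter. The current paper asks why. Since every iteration solves an integer program, this number governs the cost of the method.

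Smoothed analysis [14] is a natural framework for the question. The solutions visited are essentially Pareto optima with respect to the profit and the left hand sides, and such optima have been counted for random coefficients with densities bounded by $\phi$. With one row, their expected number is $O(n^2\phi)$ [1,2]. For a fixed number $m$ of rows, a polynomial bound was found in [13] and improved in [12]. Brunsch and Röglin [5] obtained $O(n^{2m}\phi^m)$ for unimodal densities. This is of order $n^{10}$ for the five rows used in the tests of [10]. Moreover, counting alone cannot remove $m$ from the exponent, since there may be $\Omega(n^{m-1.5}\phi^m)$ Pareto optima [4].

We prove that, with the unimodal densities of [5], independent rows and a fixed tie-breaking rule, the expected number of iterations is

$$O\Big(n^2\phi\;2^{5\sqrt{\log_2(mn^2\phi)}}\Big),$$

with an absolute constant (Theorem 5.1). Thus polynomially many rows cost $(n^2\phi)^{1+o(1)}$ iterations, almost the same as one row. Theorem 5.2 shows that the factor $n^2\phi$ is necessary in this model, and that a factor of the second kind is necessary when $m$ is large.

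The main step is to show that Pareto optima rarely form tight clusters (Proposition 4.1). It follows that the longest monotone chain of Pareto optima has expected length at most $(n^2\phi)^{1+o(1)}$ for any number of objectives (Corollary 4.1). To our knowledge, no earlier bound on this length has an exponent independent of the number of objectives.

Two known ideas enter this step. We modify the data in favor of a given solution, as in Ta-Shma's proof of the isolation lemma [15]. We then reconstruct solutions from a short witness, in the spirit of [5,12]. The additional ingredient is a change of variables whose Jacobian cancels the size of the witness.

## 2. Problems and formulations

### 2.1. The fast algorithms

Let $J=\{1,\dots,m\}$, and let $S\subseteq\{0,1\}^n$ describe any deterministic constraints. Each entry of the uncertain matrix $\tilde A$ lies in an interval $[\underline A_{ji},\overline A_{ji}]$. We call $\underline A$ the nominal matrix and set $\delta=\overline A-\underline A$. Row $j$ of a matrix $A$ is denoted by $A_j$, and the submatrix of the rows in $R\subseteq J$ by $A_R$. The chance-constrained problem is

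$$\max\{cx \mid x\in S,\ P(\tilde Ax\le b)\ge1-\varepsilon\}.\tag{2.1}$$

We fix a total order $\prec$ on $S$ that lists the solutions by non-increasing profit. The *best* element of a set is its first element in this order.

The robust model of [10] has a parameter $\gamma_j$ for each row. We use the budget $g_j=\gamma_j\sum_i\delta_{ji}$ instead. A row leaves the set $R$ below when the update of [10, Lemma 5.3] brings $\gamma_j$ to 1 or more.

**Fast algorithm**, with step $\theta>0$.

- **Step 0:** Set $g=0$ and $R=J$.
- **Step 1:** Let $x$ be the best element of $S$ such that
$$\underline A_jx+\min\{\delta_jx,g_j\}\le b_j\quad(j\in R),\qquad \overline A_jx\le b_j\quad(j\notin R).$$
If there is none, stop.
- **Step 2:** If $x$ passes the feasibility test for (2.1), stop.
- **Step 3:** For each $j\in R$: if $\delta_jx\le g_j$ or $b_j-\underline A_jx\ge\sum_i\delta_{ji}$, remove $j$ from $R$; otherwise set $g_j\leftarrow b_j-\underline A_jx$.
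- **Step 4:** If $R=\emptyset$, stop. Otherwise select $j\in R$, set $g_j\leftarrow g_j+\theta$ and go to Step 1.

The **alternative fast algorithm** replaces $\min\{\delta_jx,g_j\}$ by $g_j$ in Step 1. All our results hold for both algorithms. We denote by $T$ the number of executions of Step 1.

The step is 1 in [10]. Dividing the data by $W$ turns it into $1/W$, so a bound uniform in $\theta$ is also uniform in the scale of the data. In the worst case, such a bound must be exponential.

**Example 2.1.** Take $S=\{0,1\}^n$, $m=\theta=1$, $\varepsilon=0.1$, $c_i=\underline A_{1i}=2^{i-1}$ and $b_1=2^n$. Only the last coefficient is uncertain, and it is uniform with $\delta_{1n}=10\cdot2^n$. The $2^{n-1}$ solutions with $x_n=1$ are visited and rejected one after the other.

### 2.2. Smooth instances

Let $\phi\ge1$. A random matrix is *$\phi$-smooth* if its entries are independent and each has a density that is supported in $[-1,1]$, bounded by $\phi$, and unimodal (non-decreasing, then non-increasing). For example, each entry may be uniform on its own arbitrary subinterval of length $1/\phi$.

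An instance is *$\phi$-smooth* if:

- $S$, $c$ and $\prec$ are fixed;
- $\underline A$ is $\phi$-smooth;
- the triples $(\underline A_j,\delta_j,b_j)$, $j\in J$, are mutually independent.

Within a row, $\delta_j$ and $b_j$ may depend on $\underline A_j$ in any way. This allows proportional variations and capacities drawn as a fraction of the row sum, both used in [10]. From now on, $\mathbb P$ and $\mathbb E$ refer to the drawing of the instance. The law of $\tilde A$ plays no part in the upper bounds.

## 3. On the link between the algorithms and efficient solutions

Let $A\in\mathbb R^{r\times n}$. A solution $x\in S$ is *efficient* for $(S,A)$ if no $y\in S$ satisfies $y\prec x$ and $Ay\le Ax$. We denote the set of these solutions by $\mathcal E(S,A)$. When $A$ is smooth, this set almost surely contains all Pareto optima for maximizing $cx$ and minimizing $A_1x,\dots,A_rx$.

For $R\subseteq J$, let $S_R=\{x\in S\mid \overline A_jx\le b_j\ \forall j\notin R\}$. For $1\le q<T$, let $x(q)$ be the solution found at iteration $q$, and let $R_q\ne\emptyset$ be the set $R$ at the end of that iteration. We set $R_0=J$.

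**Lemma 3.1.** *For indices between $1$ and $T-1$:*

*(i) if $j\in R_{q+1}$, then $\underline A_jx(q+1)\le\underline A_jx(q)$;*

*(ii) if $R_q=R_{q-1}=R$, then $x(q)\in\mathcal E(S_R,\underline A_R)$;*

*(iii) no solution occurs more than twice among the $x(q)$.*

*Proof.* Let $j\in R_q$. At the start of iteration $q$ we have $\delta_jx(q)>g_j$. Hence, in both algorithms,

$$\underline A_jx(q)+g_j\le b_j.\tag{3.1}$$

So $g_j$ never decreases while $j$ stays in $R$, and $g_j\ge b_j-\underline A_jx(q)$ after iteration $q$. Applying (3.1) at iteration $q+1$ gives (i).

Under the assumption of (ii), $x(q)\in S_R$. By (3.1), every $y\in S_R$ with $\underline A_Ry\le\underline A_Rx(q)$ is feasible at iteration $q$. Such a $y$ cannot precede $x(q)$.

For (iii), suppose that $x=x(q)=x(q')$ with $q<q'$. Let $j$ be the row selected at iteration $q'$. At the start of that iteration, $\delta_jx>g_j\ge b_j-\underline A_jx$, so $\overline A_jx>b_j$. After it, $\underline A_jx+g_j>b_j$. Thus $x$ violates row $j$ in all later iterations, whether or not $j$ stays in $R$. □

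A long run therefore moves monotonically through a bounded region, and must meet many solutions with almost equal left hand sides. We now show that this is unlikely.

## 4. Clusters of efficient solutions

### 4.1. Two deterministic lemmas

For $B\in\mathbb R^{r\times n}$ and $t\in\mathbb R^r$, let $\mathrm{opt}(B,t)$ be the best $y\in S$ with $By\le t$, when it exists. Let $\sigma(x)$ be the $r\times n$ matrix with entries $\sigma(x)_{ji}=1-2x_i$.

**Lemma 4.1.** *Let $x\in\mathcal E(S,A)$ and $s>0$. Suppose that $(B-A)_{ji}(1-2x_i)\ge s$ for all $j,i$. Then $\mathrm{opt}(B,Bx+h)=x$ for every $h\in[0,s]^r$.*

*Proof.* The solution $x$ is feasible. If $y\prec x$, some row $j$ has $A_j(y-x)>0$. Moreover,

$$(B-A)_j(y-x)=\sum_{i:\,y_i\ne x_i}(B-A)_{ji}(1-2x_i)\ge s.$$

Hence $B_jy>B_jx+h_j$. □

A tuple $\mathbf x=(x^0,\dots,x^k)$ of 0–1 vectors is *triangular* if, for each $l=1,\dots,k$, there is a coordinate $i_l$ at which $x^0,\dots,x^{l-1}$ agree and $x^l$ differs from them. Let $D=D(\mathbf x)$ be the $n\times k$ matrix with columns $x^l-x^0$. Its row $i_l$ starts with $l-1$ zeros, followed by $\pm1$. In particular, $D$ has rank $k$. We define the set of row vectors

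$$Z(\mathbf x)=\{vD\mid v\in[-1,1]^n\}\subseteq\mathbb R^k,$$

and we write $\ell_n=1+\log_2n$.

**Lemma 4.2.** *(i) Every set of $2^k$ points of $\{0,1\}^n$ contains a triangular tuple $(x^0,\dots,x^k)$.*

*(ii) For $k\ge1$, there is a family of at most $(2^k\ell_n)^k$ parallelepipeds centered at $0$ with the following property. For every triangular tuple $\mathbf x$, some member $\Pi$ contains all rows of $D(\mathbf x)$ and satisfies $\Pi\subseteq Z(\mathbf x)\subseteq2^{k+1}\Pi$.*

*Proof.* (i) The case $k=0$ is trivial. Otherwise, split the set along a non-constant coordinate. By induction, the larger side contains $x^0,\dots,x^{k-1}$. Take $x^k$ on the other side.

(ii) The non-zero entries of row $i$ of $D$ all equal $1-2x^0_i$. So each row is $\pm\alpha$ for some pattern $\alpha\in\{0,1\}^k$. For each non-zero pattern that occurs, let $n_\alpha$ be its number of occurrences, and let $\nu_\alpha$ be the largest power of 2 not exceeding $n_\alpha$. Then $Z(\mathbf x)$ is the Minkowski sum of the segments $n_\alpha[-\alpha,\alpha]$.

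Choose $k$ of the vectors $\nu_\alpha\alpha$ with largest absolute determinant, which is non-zero. Let $\Pi$ be the set of their combinations with coefficients in $[-1,1]$. Clearly $\Pi\subseteq Z(\mathbf x)$. By Cramer's rule, $\Pi$ contains every $\nu_\alpha\alpha$, and hence every row of $D$. There are at most $2^k$ patterns and $n_\alpha\le2\nu_\alpha$, so $Z(\mathbf x)\subseteq2^{k+1}\Pi$. Finally, each of the $k$ chosen vectors has at most $2^k\ell_n$ possible values. □

### 4.2. Counting tuples with prescribed differences

**Proposition 4.1.** *Let $S$ and $\prec$ be fixed, let $A$ be a $\phi$-smooth $r\times n$ matrix, let $k\ge1$, and let $K\subseteq\mathbb R^{r\times k}$ be a Borel set. The expected number of triangular tuples $\mathbf x\in\mathcal E(S,A)^{k+1}$ with $AD(\mathbf x)\in K$ is at most*

$$(2^k\ell_n)^k\,\big(2^{k+7}n^2\phi\big)^r\,\big(2^{4k+7}n\phi\big)^{rk}\,\mathrm{vol}(K).$$

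*Proof.* Assign to each triangular tuple in $S^{k+1}$ one parallelepiped from Lemma 4.2. Fix $\Pi$, and let $\mathcal X$ be the set of tuples assigned to it. For $\mathbf x\in\mathcal X$, let $\Omega_{\mathbf x}$ be the set of matrices $A\in[-1,1]^{r\times n}$ for which all $x^l$ are efficient and $AD(\mathbf x)\in K$. It suffices to prove

$$\sum_{\mathbf x\in\mathcal X}\mathbb P(\Omega_{\mathbf x})\le\big(2^{k+7}n^2\phi\big)^r\big(2^{4k+7}n\phi\big)^{rk}\,\mathrm{vol}(K).\tag{4.1}$$

*Parameters.* For $l=1,\dots,k$, let

$$\rho_l=\max\{z_l\mid z\in\Pi,\ z_1=\dots=z_{l-1}=0\},\qquad \rho=\rho_1\cdots\rho_k.$$

Since $\Pi$ contains row $i_l$ of $D$ and its opposite, $\rho_l\ge1$. Since $\Pi\subseteq Z(\mathbf x)$, we can choose $V=V(\mathbf x)\in[-1,1]^{k\times n}$ such that row $l$ of $VD$ attains the maximum defining $\rho_l$. Then $VD$ is triangular and $\det(VD)=\rho$. We also set

$$\omega=\frac1{2n\phi},\qquad \lambda=2^{k+1}\omega,\qquad s=2^{-k-2}\omega,\qquad s_l=2^{k+1-l}s\quad(0\le l\le k).$$

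Note that $\sum_{l'>l}s_{l'}=s_l-2s$.

*A change of variables.* For $A\in\Omega_{\mathbf x}$, $U\in[0,s/k]^{r\times k}$ and $h^0,\dots,h^k\in[0,s]^r$, define

$$B^l=A+UV+\sum_{l'\ge l}s_{l'}\,\sigma(x^{l'}),\qquad Y=AD,\qquad t^l=B^lx^l+h^l.$$

The entries of $UV$ lie in $[-s,s]$. Therefore, for all $l,j,i$,

$$|(B^l-A)_{ji}|\le\omega,\qquad (B^l-A)_{ji}(1-2x^l_i)\ge s_l-(s_l-2s)-s=s.\tag{4.2}$$

Consider the affine map

$$\Phi_{\mathbf x}:(A,U,h^0,\dots,h^k)\longmapsto(B^0,Y,t^0,\dots,t^k),$$

and let $M_{\mathbf x}$ be the image of the above domain. The absolute determinant of $\Phi_{\mathbf x}$ is $\rho^r$. Indeed, replacing $A$ by $B^0$ is a shear. Replacing $U$ by $Y=B^0D-UVD+\text{constant}$ contributes a factor $\rho$ for each row. Replacing the $h^l$ by the $t^l$ is again a shear.

*The images are disjoint.* By (4.2) and Lemma 4.1, every point of $M_{\mathbf x}$ satisfies

$$x^l=\mathrm{opt}(B^l,t^l)\quad(l\le k),\qquad B^{l+1}=B^l-s_l\,\sigma(x^l)\quad(l<k).\tag{4.3}$$

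Thus $(B^0,t^0,\dots,t^k)$ determines $\mathbf x$, and the sets $M_{\mathbf x}$ are pairwise disjoint. Let $M$ be their union over $\mathcal X$.

*The union is thin.* On $M$ we have $Y\in K$. Given $B^0$, each $t^0_j$ is confined to an interval of length $\sum_i|B^0_{ji}|+s\le n(1+\omega)+s\le3n$.

Now let $l\ge1$, and consider the points of $M$ with given $(B^0,Y,t^0,\dots,t^{l-1})$. By (4.3), they share the same $x^0,\dots,x^{l-1}$ and the same $B^l$. Fix a row $j$, and associate with each of these points the vector $z=(B^l-A)_jD$. By (4.2), $z\in\omega Z(\mathbf x)\subseteq\lambda\Pi$. For $1\le l'<l$, the coordinate

$$z_{l'}=B^l_j(x^{l'}-x^0)-Y_{jl'}$$

is the same for all these points. If $z$ and $z'$ come from two of them, then $(z-z')/2$ lies in $\lambda\Pi$ and its first $l-1$ coordinates vanish. Hence $|z_l-z'_l|\le2\lambda\rho_l$. Since

$$t^l_j=B^l_jx^0+Y_{jl}+z_l+h^l_j,$$

the coordinate $t^l_j$ is confined to an interval of length $2\lambda\rho_l+s\le3\lambda\rho_l$.

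Integrate over $t^k,\dots,t^0$ in this order. Each section of $M$ at fixed $(B^0,Y)$ then has volume at most

$$(3n)^r(3\lambda)^{rk}\rho^r.\tag{4.4}$$

*Densities.* Let $f_{ji}$ be the density of $A_{ji}$, and let $\bar f_{ji}(u)=\sup_{|a-u|\le\omega}f_{ji}(a)$. Within distance $\omega$ of the mode, $\bar f_{ji}\le\phi$. On either side of this interval, $\bar f_{ji}$ is a translate of $f_{ji}$ by $\omega$. Thus $\int\bar f_{ji}\le1+2\omega\phi=1+1/n$, and the product $\bar f$ of these $rn$ functions has integral at most $e^r$. By (4.2), the joint density at $A$ is at most $\bar f(B^0)$.

The change of variables, disjointness and (4.4) now give

$$\rho^r\Big(\frac sk\Big)^{rk}s^{r(k+1)}\sum_{\mathbf x\in\mathcal X}\mathbb P(\Omega_{\mathbf x})\le\int_M\bar f(B^0)\le e^r\,\mathrm{vol}(K)\,(3n)^r(3\lambda)^{rk}\rho^r.$$

The factor $\rho^r$ cancels. It remains to note that

$$\frac{3en}s=3e\,2^{k+3}n^2\phi\le2^{k+7}n^2\phi,\qquad \frac{3\lambda k}{s^2}=3k\,2^{3k+6}n\phi\le2^{4k+7}n\phi.$$

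This proves (4.1). □

### 4.3. Spacing and monotone chains

Fix $k\ge2$. For $X\subseteq\{0,1\}^n$ and a matrix $A$ with $r$ rows, define the *spacing*

$$\mu(X,A)=\min_{C\subseteq X,\ |C|=2^k}\ \max_{x,y\in C}\ \frac{\|A(x-y)\|_1}r,$$

with $\mu=+\infty$ if $|X|<2^k$. We introduce the following quantity, which does not depend on $r$:

$$\Lambda=2^{5k+14}\,\ell_n\,(n^2\phi)^{1/k}\,n\phi.$$

**Proposition 4.2.** *Let $A$ be a $\phi$-smooth $r\times n$ matrix. Suppose that $X=\mathcal E(S,A)$ with $S$ and $\prec$ fixed, or that $X=\{0,1\}^n$ and $r\ge n$. Then, for all $\tau>0$,*

$$\mathbb P\big(\mu(X,A)\le\tau\big)\le(\Lambda\tau)^{rk}.$$

*Proof.* Let $K$ be the set of $r\times k$ matrices whose columns have 1-norm at most $r\tau$. Then

$$\mathrm{vol}(K)=\big((2r\tau)^r/r!\big)^k\le(2e\tau)^{rk}.$$

If $\mu\le\tau$, Lemma 4.2(i) provides a triangular tuple in $X$ with $AD\in K$.

In the first case, Proposition 4.1 bounds the probability of this event by

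$$\Big(2^k\ell_n\cdot(2^{k+7}n^2\phi)^{1/k}\cdot2^{4k+7}n\phi\cdot2e\tau\Big)^{rk}\le(\Lambda\tau)^{rk}.$$

In the second case, fix a triangular tuple and condition on the columns of $A$ other than $i_1,\dots,i_k$. Rows $i_1,\dots,i_k$ of $D$ form a matrix of determinant $\pm1$, so $AD$ has density at most $\phi^{rk}$. There are at most $2^{n(k+1)}\le4^{rk}$ tuples. The probability is thus at most $(8e\phi\tau)^{rk}\le(\Lambda\tau)^{rk}$. □

**Corollary 4.1.** *Let $S$ and $\prec$ be fixed, and let $A$ be $\phi$-smooth with any number of rows. Let $L$ be the largest length of a sequence of distinct efficient solutions with $Ay^1\ge\dots\ge Ay^L$. Then, with an absolute constant,*

$$\mathbb E[L]=O\Big(n^2\phi\;2^{5\sqrt{\log_2(n^2\phi)}}\Big).$$

*Proof.* Let $\mu=\mu(\mathcal E(S,A),A)$. Along the sequence, the mean of the coordinates of $Ay$ decreases by at most $n$ in total. It decreases by at least $\mu$ within each block of $2^k$ consecutive terms. Hence $L\le2^k(n/\mu+1)$. By Proposition 4.2,

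$$\mathbb E[1/\mu]\le\Lambda+\int_\Lambda^\infty(\Lambda/u)^2\,du=2\Lambda.$$

So $\mathbb E[L]\le2^{6k+16}\ell_n(n^2\phi)^{1+1/k}$. With $\xi=\log_2(n^2\phi)$, choose

$$k=\lfloor\sqrt{\xi/6}\rfloor+2,\qquad\text{so that}\qquad 6k+\xi/k\le2\sqrt{6\xi}+12.\tag{4.5}$$

Since $2\sqrt6<5$, the factor $\ell_n\le1+\xi$ is absorbed. □

## 5. Tractability of the fast algorithms

### 5.1. An upper bound

A run is not a single chain, because $R$ shrinks in a way that depends on the data. The exponent $rk$ in Proposition 4.2 is large enough to handle all sets $R$ at once.

**Theorem 5.1.** *On a $\phi$-smooth instance, both fast algorithms satisfy, for every integer $k\ge2$,*

$$\mathbb E[T]\le2^{6k+17}\,\ell_n\,(1+\ln m)\,(mn^2\phi)^{1/k}\,n^2\phi.$$

*In particular, $\mathbb E[T]=O\big(n^2\phi\,2^{5\sqrt{\log_2(mn^2\phi)}}\big)$ with an absolute constant. The step $\theta$, the test in Step 2 and the selection rule in Step 4 are arbitrary, and may depend on the data.*

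*Proof.* For non-empty $R\subseteq J$, let $X_R=\mathcal E(S_R,\underline A_R)$ if $|R|<n$, and $X_R=\{0,1\}^n$ otherwise. Set

$$\mu^*=\min_R\mu(X_R,\underline A_R),\qquad\Lambda'=m^{1/k}\Lambda.$$

The set $S_R$ depends only on the rows outside $R$, so it is independent of $\underline A_R$. Proposition 4.2 therefore applies conditionally on $S_R$. There are at most $m^r$ sets of size $r$, hence

$$\mathbb P(\mu^*\le\tau)\le\min\Big\{1,\sum_{r\ge1}(\Lambda'\tau)^{rk}\Big\}\le2(\Lambda'\tau)^k.$$

It follows that

$$\mathbb E[1/\mu^*]\le\Lambda'+\int_{\Lambda'}^\infty2(\Lambda'/u)^k\,du\le3\Lambda'.\tag{5.1}$$

Now consider any run. Cut iterations $1,\dots,T-1$ into $\beta$ consecutive blocks of length $2^{k+1}$ and a shorter remainder, so that $T\le2^{k+1}(\beta+1)$. Call a block $\{a,\dots,z\}$ *exceptional* if $|R_z|<n$ and $R_z\ne R_{a-1}$. Distinct exceptional blocks have distinct values of $|R_z|$, so there are at most $n-1$ of them.

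Take any other block, and let $R=R_z$. Its solutions belong to $X_R$, by Lemma 3.1(ii) if $|R|<n$ and trivially otherwise. By (iii), at least $2^k$ of them are distinct. By (i), their left hand sides are non-increasing in every row of $R$. Consequently,

$$\mu^*\le\frac1{|R|}\sum_{j\in R}\underline A_j\big(x(a)-x(z)\big),\tag{5.2}$$

and each term of the sum is non-negative.

The sets $R_q$ are nested, so we may renumber the rows to make each $R_q$ an initial segment of $J$. Then $1/|R|\le1/j$ in (5.2). By (i) again, the decreases of row $j$ over the blocks with $j\in R_z$ add up to at most $\sum_i|\underline A_{ji}|\le n$. Summing (5.2) shows that there are at most $n(1+\ln m)/\mu^*$ non-exceptional blocks. Therefore

$$T\le2^{k+1}\,n\Big(\frac{1+\ln m}{\mu^*}+1\Big).$$

With (5.1), this gives $\mathbb E[T]\le2^{k+3}n(1+\ln m)\Lambda'$, which is the first claim. The second follows from (4.5) with $\xi=\log_2(mn^2\phi)$, since $\ell_n(1+\ln m)\le(1+\xi)^2$. □

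### 5.2. A lower bound

The next construction uses exponentially growing profits, as in [2], and groups of items that double the efficient set, as in [4]. These yield the known factor $n^2\phi$. The dependence on $m$ is new. It uses the fact that $b_j$ may depend on its own row.

**Theorem 5.2.** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge64$, $8\le\phi\le2^{n/8}$ and $1\le m\le2^n$. There is a $\phi$-smooth instance on which both algorithms, with an exact feasibility test and any sufficiently small step, satisfy*

$$\mathbb E[T]\ge c_0\,n^2\phi\;2^{\sqrt{\log_2m}}.$$

*Proof.* Set $p=\lfloor n/8\rfloor$, $G=\lfloor\log_2(\phi/8)\rfloor$ and $H=\lfloor\sqrt{\log_2m}\rfloor$. Note that $H\le p$. We call the nominal coefficients *weights*. They have the same laws in all rows. The instance consists of the following *units*, with profits $1,2,4,\dots$ in the order listed:

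- a first and a second block of $p$ single items each, with weights uniform on $[0,1/\phi]$;
- for $h=0,\dots,G-1$, a group of $n_h=\lceil2^{h+1}n/\phi\rceil$ items, with weights uniform on $[a_h,a_h+1/\phi]$, where $a_h=2^hn/(\phi n_h)\le1/2$;
- a last item $i^*$, with weight uniform on $[0,1/\phi]$.

The set $S$ requires each group to be taken entirely or not at all. At most $n/4+(n/4+n/8)+1\le n$ items are used. The others have weights uniform on $[0,1/\phi]$ and are fixed to 0 by $S$.

Consider one row, and add the units in order. A new unit of weight $w$ is more profitable than all earlier ones together. Thus the new efficient set consists of:

- all old efficient solutions, with the new unit added;
- the old efficient solutions of weight less than $w$.

*First block.* For the two blocks, multiply the weights by $\phi$, so that they are uniform on $[0,1]$. Let $\eta=1/(4p)$. Call the row *rich* if exactly $H$ items of the first block have weight less than $\eta$, and the $h$-th of them has weight in $[3^{h-1-H}\eta,\ 2\cdot3^{h-1-H}\eta]$.

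In a rich row, each of these light items outweighs all the earlier light items together, and their total weight is less than $\eta$. Hence their $2^H$ subsets are all efficient at the end of the first block. With the convention $0^0=1$, a row is rich with probability

$$\pi=\binom pH(1-\eta)^{p-H}\eta^H\,3^{-H(H+1)/2}\ge\tfrac34(4H)^{-H}3^{-H(H+1)/2}.$$

Since $\sqrt3<2$, we have $\pi\ge c_12^{-H^2}\ge c_1/m$ for an absolute constant $c_1>0$.

*Second block.* Condition on the first block of a rich row. For $t\in(0,1]$, let $u_q(t)$ be the expected number of efficient solutions of weight less than $t$ after $q$ more items. The rule above gives $u_{q+1}=\mathcal Fu_q$, where

$$\mathcal Fu(t)=(1-t)\,u(t)+2\int_0^tu.$$

This operator is linear and positive, and induction shows that $\mathcal F^q1=1+qt$. Let $\chi$ be the indicator of $(0,\eta)$. Then $\mathcal F\chi\le\chi+2\eta$, so for $q\le p$,

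$$\mathcal F^q\chi\le\chi+2\eta p\,(1+qt)=\chi+\tfrac12(1+qt).$$

Since $u_0\ge2^H(1-\chi)$, we obtain

$$\int_0^1u_q\ge2^H\Big(\frac12+\frac q4-\eta\Big)\ge\frac{2^Hq}4.$$

Item $q+1$ increases the expected number of efficient solutions by $\int_0^1u_q$. After the second block, this number is therefore at least $2^Hp(p-1)/8$.

*Groups.* In the original scale, group $h$ weighs at least $2^hn/\phi$. The earlier units together weigh less than $(2^h-1)n/\phi+n/\phi$. So every group doubles the efficient set. Let $N$ be the final number of efficient solutions that contain $i^*$. As $2^G\ge\phi/16$,

$$\mathbb E[N\mid\text{the row is rich}]\ge2^H\phi\,p(p-1)/128.\tag{5.3}$$

*The run.* Declare each rich row *active* independently with probability $\min\{1,1/(2m\pi)\}$. A given row is then active with probability $\pi'=\min\{\pi,1/(2m)\}$. Exactly one row is active with probability

$$m\pi'(1-\pi')^{m-1}\ge\tfrac12\min\{c_1,\tfrac12\}.\tag{5.4}$$

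In every row, only the coefficient of $i^*$ is uncertain. It is uniform on its interval, with $\delta_{ji^*}=10n$. Take $\varepsilon=0.1$, with $b_j=n$ for active rows and $b_j=11n$ for the others. This instance is $\phi$-smooth.

Suppose that exactly one row is active. The other rows never exclude a solution, and they leave $R$ at the first iteration. A solution containing $i^*$ satisfies the active row with probability at most $0.1$, so it is rejected. As long as such solutions are found, the active row has $g_j\le n+\theta<10n$ and stays in $R$.

The run starts at the best element of $S$. Suppose also that $\theta$ is smaller than every non-zero difference between solution weights in the active row. Then each iteration passes to the best strictly lighter solution containing $i^*$, as long as there is one. Hence $T\ge N$. Letting $\theta\to0$, the result follows from (5.3), (5.4) and Fatou's lemma. □

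Under the assumptions of Theorem 5.2, and if moreover $m\ge n\phi$, the two bounds have the same form. The supremum of $\mathbb E[T]$ over $\phi$-smooth instances and steps is then $n^2\phi\,2^{\Theta(\sqrt{\log m})}$.

## 6. Conclusion

On $\phi$-smooth instances with polynomially many rows, the fast algorithms of [10] need at most $(n^2\phi)^{1+o(1)}$ iterations on average, and this exponent is optimal. The efficient set may grow exponentially with the number of rows, but a monotone path meets few of its points.

The results concern the number of iterations. They do not bound the cost of an iteration or the quality of the returned solution, and the constants are too large to predict the running times reported in [10]. The proof also needs every nominal coefficient of the $m$ rows to have a unimodal density, so integer data and prescribed zero entries are not covered. Finally, it remains open whether the bound $O(n^2\phi)$, known for one row, holds for each fixed $m\ge2$.
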